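\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\renewcommand{\AA}{\mathcal{A}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pd}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\| #1 \|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}{Assumption}[section]
\numberwithin{equation}{section}

\title{Sharp bounds on the treatment time in a diffuse interface model of tumor growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how short a treatment can be in the Cahn--Hilliard tumor model of Garcke, Lam and Rocca, in three dimensions and with the classical double-well potential. A drug of potency $\alpha$ acts through a term that vanishes at least quadratically at the healthy phase. We prove that, for small $\eps$, no admissible dosing brings a tumor within $\eps$ of the healthy state, in the maximum norm, before the time $c(1+\alpha)^{-1}\log(1/\eps)$. If $\alpha$ is large, the initial datum lies strictly above the healthy value, and the drug acts at all values above it, then two spatially patterned pulses attain this bound up to a constant factor. In contrast, for fixed $\alpha$, treatments that never undershoot the healthy value need a time of order at least $1/\eps$. Under the hypotheses of the construction, and with the healthy state as target, we deduce the order of the optimal treatment time for large terminal weights. We also show that the first order optimality conditions are not sufficient.
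\end{abstract}

\section{Introduction}
Cytotoxic drugs harm the patient as well as the tumor, and so the length of a therapy is a natural quantity to minimize. Garcke, Lam and Rocca \cite{GLR} brought this question into the theory of phase field tumor models. In a bounded domain $\Omega\subset\R^3$ with boundary $\Gamma$, their state system reads
\begin{subequations}\label{state}
\begin{alignat}{2}
\pd_t\varphi&=\Delta\mu+(\PP\sigma-\AA-\alpha u)h(\varphi)&&\quad\text{in }\Omega\times(0,\infty),\label{state:phi}\\
\mu&=A\Psi'(\varphi)-B\Delta\varphi&&\quad\text{in }\Omega\times(0,\infty),\\
\pd_t\sigma&=\Delta\sigma-\mathcal{C}\sigma h(\varphi)+\mathcal{B}(\sigma_S-\sigma)&&\quad\text{in }\Omega\times(0,\infty),
\end{alignat}
\end{subequations}
with homogeneous Neumann conditions for $\varphi,\mu,\sigma$ and initial data $\varphi_0,\sigma_0$. The values $\varphi=1$ and $\varphi=-1$ stand for tumor and healthy tissue, $\sigma$ is a nutrient, $u\in[0,1]$ is the dose, and $\alpha$ is the potency of the drug. Their optimal control problem $(\mathrm P)$ is to minimize
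\begin{equation}\label{cost}
\begin{aligned}
J_r(\varphi,u,\tau)&=\frac{\beta_Q}{2}\int_0^\tau\!\!\int_\Omega|\varphi-\varphi_Q|^2
+\frac{1}{2r}\int_{\tau-r}^\tau\int_\Omega\Big(\beta_\Omega|\varphi-\varphi_\Omega|^2+\beta_S(1+\varphi)\Big)\\
&\quad+\frac{\beta_u}{2}\int_0^T\!\!\int_\Omega|u|^2+\beta_T\tau
\end{aligned}
\end{equation}
over the dose $u$ and the treatment time $\tau\in[0,T]$, where $\varphi(t):=\varphi_0$ for $t<0$. They prove that a minimizer $(u_*,\tau_*)$ exists and satisfies first order conditions. These results give no information on the size of $\tau_*$, and they leave open the cases $\tau_*=0$ and $\tau_*=T$.

In this work we determine how far the treatment time can be reduced when the target is the healthy state. We take $\Psi(s)=\frac14(1-s^2)^2$ and set
\[
\tau_\alpha(\eps):=\inf\{t\ge0:\ \norm{1+\varphi(t)}_{L^\infty}\le\eps\text{ for some admissible }u\}.
\]
In \cite{GLR} the function $h$ is nonnegative and of class $C^2$, with $h(-1)=0$. Hence $h(\varphi)\le C(1+\varphi)^2$, and the drug loses its effect as the target is approached. In particular, spatially homogeneous solutions with $\varphi>-1$ decay no faster than $1/t$. Nevertheless, if $\varphi_0>-1$ in $\overline\Omega$ and $h>0$ on $(-1,\infty)$, we prove that
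\begin{equation}\label{law}
\frac{c}{\alpha}\log\frac1\eps\le\tau_\alpha(\eps)\le\frac{C}{\alpha}\log\frac1\eps
\qquad\text{for all }\alpha\ge\alpha_0,\ 0<\eps\le\eps_0,
\end{equation}
with positive constants that depend on neither $\alpha$ nor $\eps$. Some comments are in order.
\begin{enumerate}
\item The lower bound holds for every $\varphi_0\not\equiv-1$, and for every $\alpha>0$ if $\alpha$ is replaced by $1+\alpha$. No bound on the states is assumed. This is the main difficulty: there is no comparison principle, and the a priori bounds on $\varphi$ grow with $\alpha$ too quickly for $\Delta\varphi^3$ to be treated as a perturbation.
\item The upper bound is attained by two pulses, patterned on the length scale $\alpha^{-1/4}$ and completed by the time $C/\alpha$. No drug is given afterwards. The pulses are tuned exactly, and we make no claim of robustness.
\item The construction uses values $\varphi<-1$, and this cannot be avoided. For fixed $\alpha$, treatments with $\varphi\ge-1$ need a time of order at least $1/\eps$. In the setting of \eqref{law}, with the healthy target and with $\beta_\Omega$ and $T$ large, every optimal state of $(\mathrm P)$ therefore leaves the physical range $[-1,1]$.
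\item The authors of \cite{GLR} regard spatially constant doses as the realistic ones, and admit spatial dependence for the analysis. In the setting of the previous comment, and for homogeneous data, this changes the optimal cost from at least $c\beta_\Omega^{1/3}$ to $O(\log\beta_\Omega)$. The first order conditions do not detect the difference.
\end{enumerate}

Free treatment times were later studied for related models by Cavaterra, Rocca and Wu \cite{CRW} and by Signori \cite{Sig}, who obtain existence and optimality conditions. The long time dynamics of \eqref{state} without drug is treated in \cite{MRS}. A target is reached in finite time in \cite{CGMR}, for a viscous system with a discontinuous feedback in the chemical potential. Closest to our upper bound are results on bilinear control, namely superexponential stabilization to the ground state solution \cite{ACU} and small-time controllability of the one-dimensional Cahn--Hilliard equation \cite{MM}. There the control multiplies the state linearly, may take both signs, and obeys no prescribed bound.

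Lower bounds for parabolic equations are classically derived from logarithmic convexity \cite{AN,BT,Gh}, and backward problems for Cahn--Hilliard--reaction--diffusion systems were recently treated by Carleman estimates in \cite{ABCFY}. If the drug term is regarded as a potential of size $\alpha$, the classical argument lets the decay rate increase by $C\alpha^2$ per unit time, and its constants depend on bounds for the state. We are not aware of an earlier proof of either inequality in \eqref{law}.

Several tools are borrowed. Integrating low frequencies backward and high frequencies forward in time is the Lyapunov--Perron method \cite{Hen}. The energy quotient in Section \ref{sec:lower} is a nonlinear Dirichlet quotient in the spirit of \cite{BT,Gh}, and we apply it after subtracting the linear response to the source, as Da Prato and Debussche \cite{DD} do for noise. The passage from cell averages to low frequencies in Section \ref{sec:pulses} adapts an idea from irregular sampling \cite{FG}.

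\paragraph{Plan of the paper.} Section \ref{sec:main} contains the assumptions and the theorems, and Section \ref{sec:state} collects estimates for the state equations. The lower bounds are proved in Section \ref{sec:lower}, the two pulses are constructed in Section \ref{sec:pulses}, and Section \ref{sec:P} returns to $(\mathrm P)$.

\section{General assumptions and main results}\label{sec:main}

\paragraph{Notation.} We write $\norm{\cdot}_p$ for the norm of $L^p=L^p(\Omega)$, $\norm{\cdot}_{p\to q}$ for operator norms, $(\cdot,\cdot)$ for the product of $L^2$, and $\overline w$ for the mean of $w$. Let $N=-\Delta$ be the Neumann Laplacian. For functions of mean zero we set $(w,z)_*=(N^{-1}w,z)$, with norm $\norm{\cdot}_*$. Unless stated otherwise, the positive constants $c,C$ may depend on the data in the assumptions below, but not on $\alpha$, $u$ or $t$.

\paragraph{Useful preliminaries.} On a bounded $C^3$ domain, the kernel $G_s$ of $e^{-sN}$ has integral one in each variable. For $0<s\le1$ and $\xi\in\R$ one has
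\begin{gather}
0\le G_s(x,y)\le Cs^{-3/2}e^{-c|x-y|^2/s},\label{H1}\\
\norm{\nabla e^{-sN}}_{\infty\to\infty}\le Cs^{-1/2},\qquad
\norm{e^{-s(1+i\xi)N}}_{\infty\to\infty}\le C(1+|\xi|)^3.\label{H2}
\end{gather}
See \cite[Chapter 3]{Dav} for \eqref{H1}, \cite[\S3.1.5]{Lun} for the gradient bound, and \cite{CCO} for the complex time bound, which holds with any exponent larger than $3/2$. We also use the Poincar\'e--Miranda theorem \cite{Kul}: a continuous map $[0,1]^n\to\R^n$ has a zero if, for each $i$, its $i$th component is positive on the face $\{\vartheta_i=0\}$ and negative on the face $\{\vartheta_i=1\}$.

\begin{assump}\label{ass}
\
\begin{itemize}
\item[$(\mathrm{A1})$] $\Omega\subset\R^3$ is a bounded domain with $C^3$ boundary. The datum $\varphi_0\in H^3$ has zero normal derivative on $\Gamma$, and $\varphi_0\not\equiv-1$. Moreover $\sigma_0\in H^1$ and $0\le\sigma_0,\sigma_S\le1$.
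\item[$(\mathrm{A2})$] $h:\R\to[0,1]$ is Lipschitz and of class $C^2$, with $h(-1)=0$. The constants $\PP,\AA,\mathcal B,\mathcal C$ are nonnegative, and $A,B,\alpha$ are positive.
\item[$(\mathrm{A3})$] $\Uad$ is the set of measurable functions $u:\Omega\times(0,\infty)\to[0,1]$.
\item[$(\mathrm{A4})$] $\Psi(s)=\frac14(1-s^2)^2$.
\end{itemize}
\end{assump}

By \cite[Theorem 2.1]{GLR}, each $u\in\Uad$ yields a unique global solution, and $0\le\sigma\le1$. For finite $T$ and fixed $\alpha$, the function $\varphi$ is bounded in $L^\infty(0,T;H^2)\cap H^1(0,T;L^2)$ and $\mu$ is bounded in $L^2(0,T;H^2)$, uniformly in $u$. The map $u\mapsto(\varphi,\sigma)$ is continuous from $L^2(0,T;L^2)$ to $C^0([0,T];L^2)^2$.

\begin{thm}[Lower bound for all controls]\label{thm:lower}
Under Assumption \ref{ass}, for all $\alpha>0$, $u\in\Uad$ and $t\ge0$,
\[
\norm{1+\varphi(t)}_\infty\ge c\,e^{-C(1+\alpha)t},\qquad
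\norm{1+\varphi(t)}_2\ge c\,(1+\alpha)^{-42}e^{-C(1+\alpha)t}.
\]
\end{thm}

\begin{thm}[Lower bound without undershoot]\label{thm:phys}
Under Assumption \ref{ass}, for each $\alpha>0$ there is $c_\alpha>0$ with the following property. If $u\in\Uad$ and $\varphi\ge-1$ in $\Omega\times[0,t]$, then
\[
\int_\Omega(1+\varphi(t))\dd x\ge\frac{c_\alpha}{1+t}.
\]
\end{thm}

For the construction, the drug has to be effective everywhere at the initial time.

\begin{assump}\label{ass2}
$\varphi_0>-1$ in $\overline\Omega$, and $h>0$ on $(-1,\infty)$.
\end{assump}

\begin{thm}[Two pulses attain the lower bound]\label{thm:pulses}
Under Assumptions \ref{ass} and \ref{ass2}, there is $\alpha_0\ge1$ such that for each $\alpha\ge\alpha_0$ some $u\in\Uad$ gives
\[
\norm{1+\varphi(t)}_\infty\le Ce^{-c\alpha t}\qquad\text{for all }t\ge0.
\]
This control vanishes outside two time intervals contained in $[0,C/\alpha]$, and on each of them it is independent of time.
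\end{thm}

Theorems \ref{thm:lower} and \ref{thm:pulses} together give \eqref{law}. To state the consequences for $(\mathrm P)$, we recall the first order conditions of \cite[Theorem 2.7]{GLR} for a pair $(u_*,\tau_*)$. With the adjoint variable $p$ extended by zero beyond $\tau_*$, they are
\begin{equation}\label{FONC}
\int_0^T\!\!\int_\Omega(\beta_uu_*-\alpha h(\varphi_*)p)(u-u_*)\ge0,\qquad
\pd_\tau J_r(\varphi_*,u_*,\tau_*)(\tau-\tau_*)\ge0
\end{equation}
for all $u\in\Uad$ and $\tau\in[0,T]$.

\begin{thm}[The optimal treatment time]\label{thm:P}
Under Assumptions \ref{ass} and \ref{ass2}, there are $c_*,C_*>0$, independent of $\alpha$, with the following property. Let $\varphi_Q=\varphi_\Omega\equiv-1$, and fix $\alpha\ge\alpha_0$, $r,\beta_u,\beta_T>0$ and $\beta_Q,\beta_S\ge0$. If $\beta_\Omega$ is large enough, depending on these quantities, and $T\ge C_*\alpha^{-1}\log\beta_\Omega$, then:
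\begin{itemize}
\item[(i)] $\min J_r\le C_*\beta_T\alpha^{-1}\log\beta_\Omega$, and every minimizer of $(\mathrm P)$ satisfies
\[
c_*\alpha^{-1}\log\beta_\Omega<\tau_*<C_*\alpha^{-1}\log\beta_\Omega.
\]
\item[(ii)] Every optimal state takes values below $-1$ in $\Omega\times[0,\tau_*]$.
\item[(iii)] If $\varphi_0,\sigma_0,\sigma_S$ are constants, then every pair $(u,\tau)$ with spatially constant $u$ has $J_r\ge c'\beta_\Omega^{1/3}$, where $c'>0$ is independent of $\beta_\Omega$ and $T$. At least one such pair satisfies \eqref{FONC}.
\end{itemize}
\end{thm}

\section{Results on the state equations}\label{sec:state}
From now on we use
\[
v=1+\varphi,\quad H(v)=h(v-1),\quad F(v)=A(v^3-3v^2),\quad L=BN^2+2AN,\quad S(t)=e^{-tL}.
\]
The first two state equations become
\begin{equation}\label{eq:v}
\pd_tv+Lv=f-NF(v),\qquad f=(\PP\sigma-\AA-\alpha u)H(v),\qquad 0\le H(v)\le\min(1,Cv^2).
\end{equation}
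The bound on $H$ holds because $-1$ is a minimum point of $h$. Since $\mu$ and $\Psi'(\varphi)$ lie in $L^2(0,T;D(N))$, we have $v\in H^1(0,T;L^2)\cap L^2(0,T;D(N^2))\subset C^0([0,T];D(N))$. This justifies Duhamel's formula and the energy identities below.

\subsection{The linear semigroup}
For $0<\delta\le\frac1{50}$, fix a smooth $\chi_\delta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[1+\delta,\infty)$. Set $\Lambda_{\lambda,\delta}=\chi_\delta(N/\lambda)$ and $\Lambda_\lambda=\Lambda_{\lambda,1/50}$. These operators have finite rank, so $S(t)\Lambda_{\lambda,\delta}$ is also defined for $t<0$. We let $D^0,D^1,D^2$ stand for $I,\nabla,N$.

\begin{lemma}\label{lem:S}
Let $j\in\{0,1,2\}$. For $0<t\le1$,
\begin{equation}\label{S1}
\norm{D^jS(t)}_{\infty\to\infty}\le Ct^{-j/4},\qquad \norm{S(t)}_{1\to2}+\norm{NS(t)}_{1\to2}\le Ct^{-7/8}.
\end{equation}
If $\lambda$ is large enough, depending on $\delta$, then $\Lambda=\Lambda_{\lambda,\delta}$ and $M=B\lambda^2$ satisfy
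\begin{alignat}{2}
\norm{D^jS(-t)\Lambda}_{\infty\to\infty}&\le C_\delta\lambda^{j/2}e^{(1+3\delta)Mt},&&\qquad t\ge0,\label{S2}\\
\norm{D^jS(t)(I-\Lambda)}_{\infty\to\infty}&\le C_\delta t^{-j/4}e^{-9Mt/10},&&\qquad t>0,\label{S3}\\
\norm{NS(t)(I-\Lambda)}_{2\to\infty}&\le Ct^{-7/8}e^{-Mt/2},&&\qquad 0<t\le1.\label{S4}
\end{alignat}
\end{lemma}

\begin{proof}
Given a function $m$, extend $e^sm(s)$ to $\R$ and apply Fourier inversion. This writes $m(N/\lambda)$ as an integral of the operators $e^{-(1+i\xi)N/\lambda}$, and \eqref{H2} gives $\norm{m(N/\lambda)}_{\infty\to\infty}\le C\norm{e^sm}_{H^4(0,\infty)}$ for $\lambda\ge1$. Applying this to $sm(s)$, or splitting off one factor $e^{-N/\lambda}$ for the gradient, we obtain
\begin{equation}\label{mult}
\norm{D^jm(N/\lambda)}_{\infty\to\infty}\le C\lambda^{j/2}\norm{e^{2s}m}_{H^4(0,\infty)}.
\end{equation}
The choice $\lambda=t^{-1/2}$, $m(s)=\exp(-Bs^2-2A\sqrt t\,s)$ proves the first part of \eqref{S1}. By \eqref{H1}, $e^{-\sqrt tN}$ has norm at most $Ct^{-3/8}$ from $L^1$ to $L^2$ and from $L^2$ to $L^\infty$. Together with the spectral theorem, this gives the second part of \eqref{S1}, and \eqref{S4}.

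Let $\pi(s)=s^2+2As/(B\lambda)$, so that $L=M\pi(N/\lambda)$. For large $\lambda$ we have $\pi\le1+\frac52\delta$ on the support of $\chi_\delta$. For $m=\chi_\delta e^{Mt\pi}$, the last norm in \eqref{mult} is then at most $C_\delta(1+Mt)^4e^{(1+5\delta/2)Mt}$, which proves \eqref{S2}. For $Mt\ge1$ and $m=(1-\chi_\delta)e^{-Mt\pi}$, it is at most $C_\delta(Mt)^4e^{-Mt}$, which proves \eqref{S3} in this range. For $Mt\le1$, \eqref{S3} follows from \eqref{S1} and the boundedness of $\Lambda$.
\end{proof}

\subsection{A priori estimates}
We use the energy
\[
E(z)=\frac B2\norm{\nabla z}_2^2+\frac A4\norm{z}_4^4,\qquad\text{for which}\quad E(z_1+z_2)\le8E(z_1)+8E(z_2).
\]

\begin{lemma}\label{lem:apriori}
(a) Let $k\ge1$, $|f|\le k^4$ and $|\overline v(t_1)|\le R$. Then on $[(t_1-1)^+,t_1]$,
\[
E(v)\le C_Rk^{16},\qquad\norm{v}_\infty+\norm{(I+N)^{7/8}v}_2\le C_Rk^{24}.
\]
(b) Let $P\ge1$ and $\int_0^t\norm{f}_\infty\le P$. If $t^{1/2}P^2\le c$, then $\norm{v}_\infty\le CP$ on $[0,t]$.
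\end{lemma}

\begin{proof}
(a) Let $w=\varphi-\overline\varphi$ and test \eqref{state:phi} with $N^{-1}w$. Since $(\varphi^3-\overline\varphi^3)w\ge\frac14w^4$, Young's inequality gives
\[
\frac{\mathrm d}{\mathrm dt}\norm{w}_*^2+E(w)\le Ck^{16/3}.
\]
As $E(w)\ge c\norm{w}_*^2$, it follows that $\norm{w(t)}_*^2+\int_t^{t+1}E(w)\le Ck^{16/3}$ for all $t\ge0$. Moreover $|\overline v|\le R+3k^4$ on $[(t_1-3)^+,t_1]$. If $t_1\ge3$, we can thus choose $t_0\in[t_1-3,t_1-2]$ with $E(v(t_0))\le C_Rk^{16}$. Otherwise we take $t_0=0$.

Let $\mathcal G=1+\int_\Omega(A\Psi(\varphi)+\frac B2|\nabla\varphi|^2)$, which is comparable to $1+E(v)$. By Poincar\'e's inequality,
\[
\mathcal G'=-\norm{\nabla\mu}_2^2+(f,\mu)\le Ck^8+Ck^4|\overline\mu|\le Ck^8+Ck^4\mathcal G^{3/4}.
\]
Hence $\mathcal G\le C_Rk^{16}$ on $[t_0,t_1]$, and $\norm{F(v)}_2\le C_Rk^{24}$ there, because $H^1\subset L^6$. Now apply Duhamel's formula from $t_0$, using $\norm{(I+N)^{15/8}S(t)}_{2\to2}\le Ct^{-15/16}$ for $t\le3$, and $v(0)\in D(N)$ if $t_0=0$. This bounds $v$ in $D(N^{7/8})$, which embeds into $L^\infty$.

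(b) By \eqref{S1}, the function $X(t')=\max_{[0,t']}\norm{v}_\infty$ satisfies $X\le CP+Ct^{1/2}(1+X^3)$ on $[0,t]$. The claim follows from the continuity of $X$.
\end{proof}

\section{Lower bounds on the treatment time}\label{sec:lower}
Throughout this section $R=\norm{v(0)}_\infty>0$ and $\kappa=\frac1{100}$.

\subsection{An estimate backward in time}
A source of size $k^4$ acts on the time scale $k^{-4}$. On this scale, \eqref{S4} shows that $NF(v)$ is negligible if $\norm{v}_6\ll k^{1/6}$. Lemma \ref{lem:apriori} is far from giving this, but the bound does hold shortly before any time at which $v$ is of moderate size.

\begin{prop}\label{prop}
There are $a_0>0$ and $k_0\ge1$ such that, if $k\ge k_0$, $|f|\le k^4$ and $\norm{v(t_1)}_\infty\le R$, then
\[
\norm{v(t)}_6\le k^{1/10}\qquad\text{for }t\in[(t_1-k^{-4+a_0})^+,t_1].
\]
\end{prop}

If $t_1\le k^{-4+\kappa}$, this follows from Lemma \ref{lem:apriori}(b) with $P=k^\kappa$. In the rest of this subsection we assume $t_1>k^{-4+\kappa}$ and translate time so that $t_1=0$. For $0<a\le\kappa$ let $I_a=[-k^{-4+a},0]$. On $I_\kappa$ define
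\[
y^0(t)=\int_{-k^{-4+\kappa}}^tS(t-t')f(t')\dd t',\qquad\zeta=v(0)-y^0(0).
\]
By \eqref{S1}, $\norm{y^0}_\infty+k^{-1}\norm{\nabla y^0}_\infty+\norm{\zeta}_\infty\le Ck^\kappa$. For parameters $\nu\in[k,k^2]$ and $\delta$, we split $v=y+z$ with
\begin{equation}\label{split}
y(t)=y^0(t)+S(t)\Lambda_{\nu,\delta}\zeta,\qquad\text{so that}\quad z(0)=(I-\Lambda_{\nu,\delta})\zeta.
\end{equation}
Then $\pd_ty+Ly=f$, and \eqref{S2} gives, for large $k$,
\begin{equation}\label{ybound}
1+\norm{y(t)}_\infty+k^{-1}\norm{\nabla y(t)}_\infty\le C_\delta k^\kappa e^{(1+3\delta)B\nu^2|t|}.
\end{equation}
The remainder $z$ has mean zero and solves a perturbed gradient flow of $E$,
\begin{equation}\label{eq:z}
\pd_tz=-Z-Ng,\qquad Z=N(BNz+Az^3),\qquad g=2Az+F(y+z)-Az^3.
\end{equation}
Where $z\ne0$ we put $\QQ=2E(z)/\norm{z}_*^2$. The next lemma says that $z$ grows backward in time faster than $y$ once $\QQ$ exceeds the growth rate of $y$.

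\begin{lemma}\label{lem:growth}
Let $\Theta\ge1$, $\gamma\ge k^{4-\kappa}$ and $\ell=(1-3\kappa)\gamma^{-1}\log k$. Suppose that on $[t_+-\ell,t_+]\subset I_\kappa$,
\[
E(v)\le\Theta k^2,\qquad1+\norm{y}_\infty+k^{-1}\norm{\nabla y}_\infty\le Y(t):=k^{2\kappa}e^{\gamma(t_+-t)}.
\]
If $E(z(t_+))\ge\Theta k^{4\kappa}$ and $\QQ(t_+)\ge(1+3\delta)\gamma$, and $k$ is large depending on $\delta$, then
\[
E(z(t_+-\ell))\ge k^{(2-6\kappa)(1+\delta)}E(z(t_+)).
\]
\end{lemma}

\begin{proof}
Write $E=E(z)$ and note that $Y\le k^{1-\kappa}$. Consider a subinterval $[t_-,t_+]$ on which
\begin{equation}\label{boot}
\QQ\ge\gamma,\qquad E\ge\tfrac12\Theta Y^2.
\end{equation}

\paragraph{First estimate.} Since $(Z,z)_*=B\norm{\nabla z}_2^2+A\norm{z}_4^4\ge2E$, we have $\norm{Z}_*^2\ge2\QQ E$. Furthermore,
\[
3A\norm{z\nabla z}_2^2\le(\nabla(BNz+Az^3),\nabla z)\le C\norm{Z}_*E^{1/2}\le C\QQ^{-1/2}\norm{Z}_*^2.
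\]
The definition of $g$ gives $|\nabla g|\le C(Y|z|+Y^2)|\nabla z|+C(z^2+Y^2)|\nabla y|$. We use $|\nabla y|\le kY$ in the term $z^2|\nabla y|$. In the term $Y^2|\nabla y|$ we use
\[
\norm{\nabla y}_2\le\norm{\nabla z}_2+Ck\Theta^{1/2}\le CkY^{-1}E^{1/2}.
\]
This yields
\[
\norm{Ng}_*=\norm{\nabla g}_2\le CY\norm{z\nabla z}_2+CkYE^{1/2}\le C(Y\QQ^{-1/4}+kY\QQ^{-1/2})\norm{Z}_*\le\omega\norm{Z}_*,
\]
where $\omega=Ck^{-\kappa/2}\le\frac12$. Consequently,
\begin{equation}\label{Edecay}
E'=(Z,\pd_tz)_*\le-(1-\omega)\norm{Z}_*^2\le-2(1-\omega)\QQ E.
\end{equation}

\paragraph{Second estimate.} Let $U=Z-\QQ z$. Then $(U,z)_*\ge0$, and so $(U,Z)_*\ge\norm{U}_*^2$. Therefore
\[
\QQ'=\frac{2(U,\pd_tz)_*}{\norm{z}_*^2}\le\frac{2}{\norm{z}_*^2}\Big(-(1-\omega)\norm{U}_*^2+\omega\QQ\norm{z}_*\norm{U}_*\Big)\le\omega^2\QQ^2.
\]
Integration gives $\gamma/\QQ\le(1+3\delta)^{-1}+\omega^2\log k$. For large $k$ we obtain $\QQ\ge(1+2\delta)\gamma$ on $[t_-,t_+]$, and then from \eqref{Edecay},
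\[
E(z(t))\ge e^{2(1+\delta)\gamma(t_+-t)}E(z(t_+))\ge\Theta Y(t)^2.
\]
Both inequalities in \eqref{boot} are thus strict. By continuity we may take $t_-=t_+-\ell$.
\end{proof}

\begin{lemma}\label{lem:improve}
Let $0<a\le\kappa$, $\Theta\ge1$ and $E(v)\le\Theta k^2$ on $I_a$. If $k$ is large depending on $a$, then the splitting \eqref{split} with $\nu=\nu_1:=k^{2-a/4}$ and $\delta=\frac1{50}$ satisfies
\[
\norm{y}_\infty+k^{-1}\norm{\nabla y}_\infty\le Ck^\kappa,\qquad E(z)\le C\Theta k^{11\kappa}\qquad\text{on }I_{a/4}.
\]
\end{lemma}

\begin{proof}
Let $\TT(\nu)=\norm{\mathbf 1_{[\nu,\infty)}(N)\zeta}_2^2$. This function is nonincreasing, and $\TT(0)\le Ck^{2\kappa}\le k$.

\paragraph{First estimate.} We claim that
\begin{equation}\label{tail}
\TT(\nu_1)\le\Theta k^{-2+11\kappa}.
\end{equation}
Suppose not. Then $\TT(0)/\TT(\nu_1)\le k^3$. Consider the points $\nu_1(\kappa/2)^j$ for $0\le j\le n$, where $n=\lceil a\log k/(12\log(2/\kappa))\rceil$. At some pair of consecutive points, the values of $\TT$ have ratio at most $k^{3/n}\le C_a:=(2/\kappa)^{36/a}$. Calling the larger point $2\nu$, we have
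\[
\TT(\kappa\nu)\le C_a\TT(2\nu),\qquad k^{2-a/3}\le2\nu\le\nu_1.
\]
Use \eqref{split} with this $\nu$ and $\delta=1/(50C_a)$, and set $\gamma=(1+3\delta)B\nu^2$. The function $z(0)$ has spectrum in $[\nu,\infty)$, and its part in $[2\nu,\infty)$ is that of $\zeta$. Since $\norm{z(0)}_2^2\le C_a\TT(2\nu)$, we get
\[
\norm{\nabla z(0)}_2^2\ge\nu\norm{z(0)}_2^2+\nu\TT(2\nu)\ge(1+C_a^{-1})\nu^2\norm{z(0)}_*^2.
\]
Hence $\QQ(0)\ge(1+3\delta)\gamma$ and $E(z(0))\ge\frac B2\nu\TT(2\nu)\ge\Theta k^{4\kappa}$. For large $k$ we also have $\gamma\ge k^{4-\kappa}$ and $\ell\le k^{-4+a}$. In view of \eqref{ybound}, Lemma \ref{lem:growth} applies with $t_+=0$.

We compare its conclusion with an upper bound. The function $y^1=S(-\ell)\Lambda_{\nu,\delta}\zeta$ has spectrum in $[0,2\nu]$, and $\norm{y^1}_\infty^2\le k^{2-2\kappa}\le\nu$ by \eqref{S2}. Therefore $E(y^1)\le C\nu\norm{y^1}_2^2$. The symbol $Bs^2+2As$ of $L$ is at most $\gamma$ for $s\le(1+\delta)\nu$, and at most $\kappa\gamma$ for $s\le\kappa\nu$. Thus
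\[
\norm{y^1}_2^2\le e^{2\gamma\ell}\TT(\kappa\nu)+e^{2\kappa\gamma\ell}\TT(0)\le C_ak^{2-6\kappa}\TT(2\nu)+Ck^{4\kappa}.
\]
At the time $-\ell$ we have $z=v-y^0-y^1$, and so
\[
\tfrac B2k^{(2-6\kappa)(1+\delta)}\nu\TT(2\nu)\le E(z(-\ell))\le CC_ak^{2-6\kappa}\nu\TT(2\nu)+C\Theta k^{2+4\kappa}.
\]
As $\delta$ does not depend on $k$, the first term on the right can be absorbed for large $k$. We obtain $\nu\TT(2\nu)\le\Theta k^{10\kappa}$. Since $\TT(\nu_1)\le\TT(2\nu)$, this implies \eqref{tail}, contrary to our supposition.

\paragraph{Second estimate.} Now use the splitting in the statement, and set $\gamma=k^{4-a/4}$, with the corresponding $\ell$. Then $I_{a/4}=[-1/\gamma,0]$. On $[-1/\gamma-\ell,0]\subset I_a$ we have $\nu_1^2|t|\le1$. Hence \eqref{ybound} gives the asserted bound for $y$ on this larger interval, and $E(z)\le C\Theta k^{2+2\kappa}$ there.

If $E(z(t_+))\ge\Theta k^{11\kappa}$ and $\QQ(t_+)\ge2\gamma$ for some $t_+\in I_{a/4}$, Lemma \ref{lem:growth} would give $E(z(t_+-\ell))\ge\Theta k^{2+5\kappa}$, which is impossible. Therefore
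\begin{equation}\label{En}
E(z)\le\Theta k^{11\kappa}+\gamma\norm{z}_*^2\qquad\text{on }I_{a/4}.
\end{equation}
Since $|g|\le C(k^\kappa z^2+k^{3\kappa})$, testing \eqref{eq:z} with $N^{-1}z$ leads to
\[
\Big|\frac{\mathrm d}{\mathrm dt}\norm{z}_*^2\Big|\le C(E(z)+k^{4\kappa})\le C(\Theta k^{11\kappa}+\gamma\norm{z}_*^2).
\]
By \eqref{tail}, $\gamma\norm{z(0)}_*^2\le k^2\TT(\nu_1)\le\Theta k^{11\kappa}$. Gronwall's inequality, applied backward on an interval of length $1/\gamma$, gives $\gamma\norm{z}_*^2\le C\Theta k^{11\kappa}$ on $I_{a/4}$. We conclude by \eqref{En}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
By Lemma \ref{lem:apriori}(a), the hypothesis of Lemma \ref{lem:improve} holds with $a=\kappa$ and $\Theta=k^{15}$. Its conclusion implies $E(v)\le C(k^{2+2\kappa}+\Theta k^{11\kappa})$ on $I_{a/4}$. So the hypothesis holds again, with $a/4$ and $\max(k^{3\kappa},\Theta/k)$ in place of $a$ and $\Theta$. After fifteen steps we reach $\Theta=k^{3\kappa}$. One more step gives $E(z)\le Ck^{14\kappa}$ on $I_{a_0}$, where $a_0=4^{-16}\kappa$. Hence $\norm{v}_6\le Ck^{7\kappa}\le k^{1/10}$ on $I_{a_0}$.
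\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We return to the original time variable. We will choose $\eta\in(0,R)$ small, then $K\ge1$ large, and then $k_1\ge k_0$ large, all independently of $\alpha$ and $u$. Set
\[
k^4=k_1^4+\PP+\AA+\alpha,\qquad\lambda=Kk^2,\qquad M=B\lambda^2,\qquad\Lambda=\Lambda_\lambda.
\]
Suppose that $\norm{v(t_2)}_\infty\le\eta e^{-2Mt_2}$ for some $t_2$. Let $t_1\in[0,t_2)$ be the last time before $t_2$ at which $\norm{v}_\infty=R$. We obtain a contradiction by showing that both $(I-\Lambda)v(t_1)$ and $\Lambda v(t_1)$ are small.

\paragraph{High frequencies.} Apply Duhamel's formula from $t_0=(t_1-k^{-4+a_0})^+$. Proposition \ref{prop} gives $\norm{F(v)}_2\le Ck^{3/10}$ on $[t_0,t_1]$. By \eqref{S3} and \eqref{S4},
\[
\norm{(I-\Lambda)v(t_1)}_\infty\le\norm{S(t_1-t_0)(I-\Lambda)v(t_0)}_\infty+Ck^4M^{-1}+Ck^{3/10}M^{-1/8}.
\]
If $t_0>0$, the first term is at most $Ck^{24}\exp(-ck^{a_0})$ by Lemma \ref{lem:apriori}(a). If $t_0=0$, it is at most $C\norm{\mathbf 1_{[k^2,\infty)}(N)(I+N)v(0)}_2$. The last term is at most $Ck^{-1/5}$. Thus
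\begin{equation}\label{high}
\norm{(I-\Lambda)v(t_1)}_\infty\le C/K+o(1)\qquad\text{as }k_1\to\infty,
\end{equation}
uniformly in $\alpha$, $u$ and $t_1$.

\paragraph{Low frequencies.} On $[t_1,t_2]$ we have $|v|\le R$, so $|f|\le Ck^4v^2$ and $|F(v)|\le Cv^2$. For $s\in[t_1,t_2]$ define
\[
X(s)=\max_{s\le t\le t_2}e^{\frac34M(t-s)}\norm{v(t)}_\infty.
\]
Let $t\in[s,t_2]$. We integrate the equation for $\Lambda v$ backward from $t_2$ and use \eqref{S2}:
\begin{equation}\label{low}
\begin{aligned}
\norm{\Lambda v(t)}_\infty&\le Ce^{\frac54M(t_2-t)}\norm{v(t_2)}_\infty+C(k^4+\lambda)X(s)^2\int_t^{t_2}e^{\frac54M(t'-t)-\frac32M(t'-s)}\dd t'\\
&\le C\big(\eta+X(s)^2/K\big)e^{-\frac34M(t-s)}.
\end{aligned}
\end{equation}
Integrating the equation for $(I-\Lambda)v$ forward from $s$ and using \eqref{S3}, we find
\[
\norm{(I-\Lambda)v(t)}_\infty\le C\big(R+(k^4M^{-1}+M^{-1/2})X(s)^2\big)e^{-\frac34M(t-s)}.
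\]
Adding the two bounds gives $X(s)\le C_1R+C_1X(s)^2/K$, with $C_1\ge1$ independent of $K$. If $K>4C_1^2R$, then $X$ cannot take the value $2C_1R$. Since $X$ is continuous and $X(t_2)\le R$, it follows that $X(t_1)\le2C_1R$. Now \eqref{low} and \eqref{high} yield
\[
R=\norm{v(t_1)}_\infty\le C\eta+C/K+o(1),
\]
which is false for suitable $\eta$, $K$ and $k_1$. Hence $\norm{v(t)}_\infty>\eta e^{-2Mt}$ for all $t$. As $M\le C(1+\alpha)$, this is the first assertion.

For the second we may assume $\norm{v(t)}_2\le1$. The embedding $D(N^{49/64})\subset H^{49/32}\subset L^\infty$, interpolation and Lemma \ref{lem:apriori}(a) give
\[
\norm{v(t)}_\infty^8\le C\norm{v(t)}_2\norm{(I+N)^{7/8}v(t)}_2^7\le C(1+\alpha)^{42}\norm{v(t)}_2,
\]
and the second assertion follows from the first. \qed

\subsection{Proof of Theorem \ref{thm:phys}}
Here constants may depend on $\alpha$. On $[0,t]$ the mass $m=\int_\Omega v$ equals $\norm{v}_1$. We have $m(0)>0$ and
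\[
|m'|\le\norm{f}_1\le C\min(m,\norm{v}_2^2).
\]
In particular, $m$ changes by at most a constant factor on intervals of length one, which settles the case $t\le1$. Let $1\le s\le t$ and $m(s)\le1$. By Lemma \ref{lem:apriori}(a), $|v|\le C$ on $[s-1,s]$, and so $\norm{v}_1+\norm{F(v)}_1+\norm{f}_1\le Cm(s)$ there. Duhamel's formula and \eqref{S1} give $\norm{v(s)}_2\le Cm(s)$. Thus $m'\ge-Cm^2$ a.e.\ on the part of $[1,t]$ where $m\le1$. Where $m>1$, the same inequality follows from $m'\ge-Cm$. We conclude that $1/m(t)\le1/m(1)+Ct$. \qed

\section{Construction of the two pulses}\label{sec:pulses}
We now prove Theorem \ref{thm:pulses}. The first pulse reduces the tumor to an array of bumps of width $\rho\sim\alpha^{-1/4}$. During a short rest, $v$ becomes negative near the center of each bump. The second pulse removes an adjustable part of each bump, so that its mass can be given either sign. We choose these doses so as to cancel all slowly decaying modes.

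\subsection{Auxiliary estimates}
For small $\rho$, take a maximal family of disjoint open balls of radius $\rho$ in $\Omega$, with centers $x_1,\dots,x_n$. Let $\Omega_i\subset\Omega$ be the Voronoi cell of $x_i$. It contains the $i$th ball. By the uniform interior ball condition and maximality, it lies within distance $3\rho$ of $x_i$. Let $\EE$ be the operator that replaces a function by its mean on each cell, and put $\norm{\phi}_{(\rho)}=\norm{\phi}_\infty+\rho\norm{\nabla\phi}_\infty$.

\begin{lemma}\label{lem:cells}
For $1\le\lambda\le(6\rho)^{-2}$ and $0\le t\le\rho^4$,
\[
\norm{\Lambda_\lambda(I-\EE)}_{\infty\to\infty}\le C(\lambda\rho^2)^{1/4},\qquad
\norm{(S(t)-I)\phi}_\infty\le C(t\rho^{-4})^{1/5}\norm{\phi}_{(\rho)}.
\]
\end{lemma}

\begin{proof}
Let $s=1/\lambda$. By \eqref{H1}, \eqref{H2} and the semigroup property, $|\nabla_yG_s|\le Cs^{-2}$. For $y,y'$ in the same cell we therefore have
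\[
|G_s(x,y)-G_s(x,y')|\le Cs^{-3/2}\min\big(\rho s^{-1/2},e^{-c|x-y|^2/s}\big).
\]
Bounding the minimum by the geometric mean gives $\norm{(I-\EE)G_s(x,\cdot)}_1\le C(\lambda\rho^2)^{1/4}$. Since $\EE$ is symmetric, the same bound holds for $\norm{e^{-sN}(I-\EE)}_{\infty\to\infty}$. The operator $\Lambda_\lambda e^{sN}$ is uniformly bounded by \eqref{mult}, and the first claim follows.

For any $s\le1$, \eqref{H1} gives $\norm{\phi-e^{-sN}\phi}_\infty\le Cs^{1/2}\norm{\nabla\phi}_\infty$. By \eqref{S1} and \eqref{mult},
\[
\norm{(S(t)-I)e^{-sN}\phi}_\infty\le Ct\norm{Le^{-sN}\phi}_\infty\le Cts^{-2}\norm{\phi}_\infty.
\]
The choice $s=\rho^2(t\rho^{-4})^{2/5}$ proves the second claim.
\end{proof}

\subsection{The profiles of the pulses}
Let $\Phi_s$ be the flow of the scalar equation $w'=-H(w)$. The map $\Phi_s$ is increasing and $\Phi_s(w)\le w$. By Assumption \ref{ass2}, $\Phi_s(w)\to0$ as $s\to\infty$ for every $w>0$. We will fix constants $\theta,s_2,\eta,s_1,K,c_2$ in this order, independently of $\alpha$, and define $\rho$ by
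\[
\alpha=K\rho^{-4}.
\]
All smallness conditions on $\rho$ are met by choosing $\alpha_0$ large at the end.

\paragraph{The rest.} Let $\psi:\R^3\to[0,1]$ be smooth, compactly supported in $\{|x|<1\}$, and equal to $1$ on $\{|x|\le\frac12\}$. With $d=\frac12\min v(0)>0$, set
\[
b(x)=d|x|^4\psi(2x),\qquad b_\rho=\sum_ib\Big(\frac{\cdot-x_i}{\rho}\Big),\qquad w=S(\theta\rho^4)b_\rho.
\]
Then $0\le b_\rho\le d$, and $\norm{w}_{(\rho)}\le C\theta^{-1/4}$ by \eqref{S1}. Since $b_\rho\in C_c^\infty(\Omega)$ and $\norm{L^2b_\rho}_\infty\le C\rho^{-8}$, Taylor's formula in time gives, for $\rho^2\le\theta\le1$,
\begin{equation}\label{taylor}
\Big|w(x)-(b-\theta B\Delta^2b)\Big(\frac{x-x_i}{\rho}\Big)\Big|\le C\theta^2\qquad\text{for }x\in\Omega_i.
\end{equation}
Note that $\Delta^2|x|^4=120$. For small $\theta$, \eqref{taylor} has the following consequences in $\Omega_i$:
\begin{itemize}
\item $w\le d+1$, and the mean of $w$ over $\Omega_i$ is at least $c$;
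\item $w\le-dB\theta$ where $|x-x_i|\le(B\theta)^{1/4}\rho$;
\item $w\le C\theta^2$ where $|x-x_i|\ge\rho/2$.
\end{itemize}

\paragraph{The second pulse.} Choose $s_2$ with $\Phi_{s_2}(d+1)\le\theta^2$. For $\vartheta\in[0,1]^n$ define
\[
u_2^\vartheta=\sum_i\vartheta_i\psi\Big(\frac{\cdot-x_i}{\rho}\Big),\qquad w^\vartheta(x)=\Phi_{s_2u_2^\vartheta(x)}(w(x)).
\]
If $\vartheta_i=0$, then $w^\vartheta=w$ in $\Omega_i$. If $\vartheta_i=1$, then $w^\vartheta\le C\theta^2$ in all of $\Omega_i$, and $w^\vartheta\le-dB\theta$ on a fraction at least $c\theta^{3/4}$ of it. In this case the mean of $w^\vartheta$ over $\Omega_i$ is at most $C\theta^2-c\theta^{7/4}$. Fixing $\theta$ small, we find $c_1\in(0,1)$, independent of $\rho$, such that on $\Omega_i$
\begin{equation}\label{signs}
\EE w^\vartheta\ge c_1\ \text{ if }\vartheta_i=0,\qquad\EE w^\vartheta\le-c_1\ \text{ if }\vartheta_i=1.
\end{equation}

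\paragraph{The first pulse.} For $\eta\in(0,d]$ let
\[
s_1=\int_\eta^{\max v(0)}\frac{\mathrm ds}{H(s)},\qquad u_1(x)=\frac1{s_1}\int_{\eta+b_\rho(x)}^{v(x,0)}\frac{\mathrm ds}{H(s)}.
\]
Then $0\le u_1\le1$ and $\Phi_{s_1u_1}(v(0))=\eta+b_\rho$. Since $H^3\subset C^1(\overline\Omega)$, we also have $\norm{u_1}_{(\rho)}\le C_\eta$.

\paragraph{The state after the treatment.} Let $K\ge\max(s_1,s_2)$. The control $u^\vartheta$ equals $u_1$ for a time $s_1/\alpha$, then $0$ for a time $\theta\rho^4$, then $u_2^\vartheta$ for a time $s_2/\alpha$, and $0$ afterwards. The second pulse ends at a time $t_*\le3\rho^4=3K/\alpha$. For small $\rho$, Lemma \ref{lem:apriori}(b) gives
\begin{equation}\label{R1}
\norm{v}_\infty\le R_1:=C(1+s_1+s_2)\qquad\text{on }[0,t_*].
\end{equation}
Below, $C'$ may depend on $\theta,s_2,\eta,s_1$, but not on $K$, $\rho$ or $\vartheta$. By \eqref{S1} and \eqref{R1}, the terms $NF(v)$ and $(\PP\sigma-\AA)H(v)$ contribute at most $C'\rho^2$ to Duhamel's formula on any subinterval of $[0,t_*]$.

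Consider the $j$th pulse, with profile $u_j$, and measure time from its start. Let $\phi(t)=\Phi_{\alpha tu_j}(\phi_0)$, where $\phi_0=1+\varphi_0$ if $j=1$ and $\phi_0=w$ if $j=2$. During the pulse, $\norm{\phi}_{(\rho)}+\norm{u_jH(\phi)}_{(\rho)}\le C'$. Up to an error of at most $C'\rho^2$,
\begin{align*}
(v-\phi)(t)&=S(t)(v-\phi)(0)-\alpha\int_0^tS(t-t')\big[u_j(H(v)-H(\phi))\big]\dd t'\\
&\quad+(S(t)-I)\phi_0-\alpha\int_0^t(S(t-t')-I)\big[u_jH(\phi)\big]\dd t'.
\end{align*}
Since $t\rho^{-4}\le s_j/K$, Lemma \ref{lem:cells} bounds the second line by $C'K^{-1/5}$. Gronwall's inequality then gives
\[
\norm{(v-\phi)(s_j/\alpha)}_\infty\le Ce^{Cs_j}\norm{(v-\phi)(0)}_\infty+C'(K^{-1/5}+\rho^2).
\]
We apply this to both pulses, and use $S(\theta\rho^4)(\eta+b_\rho)=\eta+w$ for the rest between them. Choosing $\eta$ small, then $K$ large, and then $\rho$ small, we see that $V^\vartheta:=v(t_*)$ satisfies
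\begin{equation}\label{V}
\norm{V^\vartheta-w^\vartheta}_\infty\le Ce^{Cs_2}\eta+C'(K^{-1/5}+\rho^2)\le c_1/4\qquad\text{for all }\vartheta.
\end{equation}

\subsection{Choice of the doses by the Poincar\'e--Miranda theorem}
We now measure time from $t_*$. Set
\[
\lambda=c_2\rho^{-2},\qquad M=B\lambda^2,\qquad\Lambda=\Lambda_\lambda,\qquad\widetilde\Lambda=\Lambda_{51\lambda/50},\qquad\KK=\widetilde\Lambda(I-\EE).
\]
By Lemma \ref{lem:cells} we can fix $c_2>0$ so small that $\norm{\KK}_{\infty\to\infty}\le c_1/(8R_1+8)$. From $\Lambda\widetilde\Lambda=\Lambda$ we get $\Lambda(I-\KK)=\Lambda\EE$, that is,
\begin{equation}\label{sampling}
\Lambda=\Lambda\EE(I-\KK)^{-1}.
\end{equation}

Let $C_2\ge1$ be the constant in \eqref{S3} for $\delta=\frac1{50}$, and let $R_2=2C_2R_1$. For the solution with control $u^\vartheta$, let $\hat v$ be the pointwise truncation of $v$ at the levels $\pm R_2e^{-3Mt/4}$. Define
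\[
W=(\PP\sigma-\AA)H(\hat v)-NF(\hat v),\qquad\Xi^\vartheta=\int_0^\infty S(-t')\widetilde\Lambda W(t')\dd t',
\]
where $NF(\hat v)$ is understood in $D(N)^*$. We have $|H(\hat v)|+|F(\hat v)|\le C'e^{-3Mt/2}$, while the growth rate in \eqref{S2} is below $\frac54M$ for both $\Lambda$ and $\widetilde\Lambda$. Hence
\begin{equation}\label{future}
\int_t^\infty\Big(\norm{S(t-t')\Lambda W(t')}_\infty+\norm{S(t-t')\widetilde\Lambda W(t')}_\infty\Big)\dd t'\le C'\lambda^{-1}e^{-3Mt/2}.
\end{equation}
In particular, $\norm{\Xi^\vartheta}_\infty\le c_1/4$ for small $\rho$. With \eqref{R1} and \eqref{V}, this gives
\[
\norm{(I-\KK)^{-1}(V^\vartheta+\Xi^\vartheta)-w^\vartheta}_\infty\le3c_1/4.
\]

The function $V^\vartheta\in L^\infty$ depends continuously on $\vartheta$, by the continuous dependence and the $H^2$ bound recalled in Section \ref{sec:main}. So does $\Xi^\vartheta$, because $\widetilde\Lambda$ has finite rank and the integral converges uniformly. By \eqref{signs}, the $n$ cell means of $(I-\KK)^{-1}(V^\vartheta+\Xi^\vartheta)$ satisfy the hypotheses of the Poincar\'e--Miranda theorem. They therefore vanish simultaneously for some $\vartheta$, which we now fix. By \eqref{sampling},
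\begin{equation}\label{match}
\Lambda V^\vartheta=-\Lambda\Xi^\vartheta=-\int_0^\infty S(-t')\Lambda W(t')\dd t'.
\end{equation}

It remains to show that the truncation is never active. At $t=0$ we have $\norm{v}_\infty\le R_1<R_2$. Suppose that $v=\hat v$ on $[0,t]$. Then $\pd_tv+Lv=W$ on this interval, and \eqref{match} gives
\[
\Lambda v(t)=-\int_t^\infty S(t-t')\Lambda W(t')\dd t'.
\]
We bound this by \eqref{future}, and we bound $(I-\Lambda)v(t)$ by Duhamel's formula and \eqref{S3}. For small $\rho$ the result is
\[
\norm{v(t)}_\infty\le(C_2R_1+C'\lambda^{-1})e^{-3Mt/4}\le\tfrac34R_2e^{-3Mt/4}.
\]
By continuity, this estimate holds for all $t\ge0$. Since $M=Bc_2^2\alpha/K$ and $t_*\le3K/\alpha$, it proves Theorem \ref{thm:pulses} when combined with \eqref{R1}. \qed

\section{Consequences for the optimal control problem}\label{sec:P}
We prove Theorem \ref{thm:P}. Minimizers exist by \cite[Theorem 2.2]{GLR}. Here $c'$ and $C'$ may depend on all the fixed quantities, but not on $\beta_\Omega$ or $T$. By Young's inequality, for large $\beta_\Omega$ every admissible pair satisfies
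\begin{equation}\label{Jlow}
J_r\ge\beta_T\tau+\frac{\beta_\Omega}{4r}\int_{\tau-r}^\tau\norm{v}_2^2\dd t-1.
\end{equation}

\paragraph{The treatment time.} Take the control and the constant $c$ of Theorem \ref{thm:pulses}, and let $\tau=(c\alpha)^{-1}\log\beta_\Omega$ and $C_*=2/c$. Then $\tau\le T$, and all terms of \eqref{cost} except the last remain bounded as $\beta_\Omega\to\infty$. Thus
\[
\min J_r\le\beta_T(c\alpha)^{-1}\log\beta_\Omega+C'.
\]
Together with \eqref{Jlow}, this gives both upper bounds in (i). By \eqref{Jlow} and Theorem \ref{thm:lower},
\[
c'\beta_\Omega e^{-2C(1+\alpha)\tau_*}\le C'\log\beta_\Omega.
\]
For large $\beta_\Omega$ this forces $\tau_*>(8C\alpha)^{-1}\log\beta_\Omega$, which completes the proof of (i).

\paragraph{Undershoot.} If $v\ge0$ in $\Omega\times[0,\tau]$, then \eqref{Jlow} and Theorem \ref{thm:phys} give, for large $\beta_\Omega$,
\begin{equation}\label{third}
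J_r\ge\beta_T\tau+c'\beta_\Omega(1+\tau)^{-2}-1\ge c'\beta_\Omega^{1/3}.
\end{equation}
By (i), such a pair is not optimal. This proves (ii).

\paragraph{Spatially constant doses.} Let $\varphi_0,\sigma_0,\sigma_S$ be constants and let $u=u(t)$. By uniqueness the state is spatially constant, and $v'=(\PP\sigma-\AA-\alpha u)H(v)$. Since $H$ is Lipschitz and $H(0)=0$, we have $v>0$. Hence \eqref{third} applies.

The spatially constant controls form a weakly closed convex set, so the direct method of \cite[Section 4]{GLR} gives a minimizer $(u_\circ,\tau_\circ)$ among them, with state $\varphi_\circ$. It satisfies the second inequality in \eqref{FONC}. By the formula for the derivative of the cost in \cite[Section 6]{GLR}, it satisfies the first for all spatially constant $u$. The adjoint system of \cite{GLR} is linear and uniquely solvable, has Neumann boundary conditions, and here has coefficients and data that do not depend on $x$. Therefore $p$ does not depend on $x$, and neither does $\beta_uu_\circ-\alpha h(\varphi_\circ)p$. The integral in \eqref{FONC} is then unchanged when a general $u\in\Uad$ is replaced by its spatial mean. So $(u_\circ,\tau_\circ)$ satisfies \eqref{FONC} for all $u\in\Uad$, which proves (iii). \qed

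\end{document}
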